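\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\kk}{\mathrm{k}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\KL}[2]{\mathrm{KL}\left(#1\,\middle|\,#2\right)}

\title{Wasserstein Gradient Flows Solve Fredholm Equations of the Second Kind\\ at Nearly the Monte Carlo Rate in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

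\begin{document}
\maketitle

\begin{abstract}
Crucinio and Johansen proposed a particle algorithm for Fredholm equations of the second kind whose solution is a probability density. Their error bounds compare the algorithm with a regularized gradient flow over a finite time horizon. We bound the distance between its output and the solution of the integral equation itself. The bound has a universal constant and holds at every iteration after a burn-in which is polynomial in the number of particles and in the inverse regularization parameters. With a suitable reference measure, and under standard tail and stability conditions, $N$ particles give an $L^1$ error of order $N^{-1/2}$, up to logarithms, after $N^{O(1)}$ iterations. Neither exponent depends on the dimension. No annealing, smallness of the interaction or lower bound on the kernel is required.
\end{abstract}

\section{Introduction}

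We consider the Fredholm equation of the second kind
\begin{equation}\label{eq:fe}
\pi(x)=\varphi(x)+\lambda\int_{\R^d}\kk(x,y)\pi(y)\,\dd y,\qquad x\in\R^d,
\end{equation}
where $\lambda>0$, the forcing $\varphi$ and the kernel $\kk$ are nonnegative, and the unknown $\pi$ is a probability density. Invariant densities of Markov kernels are the case $\varphi=0$, $\lambda=1$. Write $\T\mu=\varphi+\lambda\int\kk(\cdot,y)\mu(\dd y)$. Building on work for equations of the first kind \cite{CDDJ}, Crucinio and Johansen \cite{CJ} approximate $\pi$ by minimizing
\begin{equation}\label{eq:F}
\mathcal{F}^\eta_\alpha(\mu)=\KL{\mu}{\T\mu+\eta}+\alpha\,\KL{\mu}{\pi_0},\qquad \pi_0\propto e^{-U},
\end{equation}
with $\alpha,\eta>0$. Their algorithm, FE2kind-WGF, simulates the Wasserstein gradient flow of \eqref{eq:F} with $N$ particles and step size $\gamma$.

The justification in \cite{CJ} has three parts. Up to time $t$, the algorithm stays within $c_1(t)N^{-1/2}+c_2(t)\gamma^{1/2}$ of the flow. The flow converges to the minimizer of \eqref{eq:F}. Limits of minimizers as $\alpha,\eta\to0$, if they exist and are regular enough, minimize the unregularized functional. The constants in the first part grow with $t$, and the other two parts have no rate. These results therefore do not say how many particles or iterations are needed to approximate $\pi$.

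The general theory of mean-field Langevin dynamics does not give a polynomial answer either. Convergence \cite{HRSS}, exponential rates \cite{Chizat,NWS}, time-uniform particle approximations \cite{CRW,SWN} and particle-uniform log-Sobolev inequalities \cite{Wang,CNZ} are known when the energy, that is, the functional without its entropy, is convex. For \eqref{eq:F} the energy need not be convex. Beyond convexity, uniform log-Sobolev inequalities have been derived from conditions on the free energy \cite{BBD,Monmarche}, and sharp time-uniform propagation of chaos holds under displacement convexity \cite{AL}. These results describe convergence to the minimizer of a fixed functional, whereas solving \eqref{eq:fe} requires $\alpha,\eta\to0$. The first variation of the interaction in \eqref{eq:F} can oscillate by an amount of order $1/\eta$, so the usual perturbative log-Sobolev constants are of size $e^{C/\eta}$. The annealing result of \cite{Chizat} uses a schedule of order $1/\log t$.

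In this paper we bound the error of FE2kind-WGF relative to $\pi$ directly. Theorem~\ref{thm:main} shows that, once $N$ exceeds a multiple of $1/\eta$ and a polynomial burn-in has elapsed, the mean squared Hellinger error of every iterate is bounded by an explicit bias. With the parameters of Corollary~\ref{cor:mc}, the output $\hat\pi^N_n$ after $n$ iterations satisfies
\[
\sup_{n\ge 2N^{48}}\E\,\|\hat\pi^N_n-\pi\|_1^2\le C\,\frac{(\log N)^{d+9}}{N}.
\]
Up to logarithms, this is the rate obtained from $N$ independent draws from the unknown solution. We have not optimized the exponent $48$, which is far too large for practical use. We also obtain polynomial rates for an arbitrary fixed reference measure, and treat kernels which do not conserve mass.

The proof does not show that the particle system mixes. It shows that every exchangeable law with small Fisher information relative to the invariant measure already yields a good approximation of $\pi$ (Proposition~\ref{prop:static}). Using approximate stationarity in place of mixing is an idea of \cite{BCESZ,CWZZ,LMRRW}, and conditional laws of one particle given the others were used for mean-field dynamics in \cite{CRW}. The new ingredient is an argument, exact at finite $N$, which uses the equation $\T\pi=\pi$ to identify these conditional laws.

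The paper is organized as follows. Section~\ref{sec:min} gives the assumptions and defines the bias. Section~\ref{sec:flow} treats the gradient flow. Section~\ref{sec:ips} treats the particle system and its discretization, and contains the main theorem. Section~\ref{sec:ex} gives examples. Proofs are in the appendices.

\subsection{Notation}

We identify measures with their Lebesgue densities, write $\mu(g)=\int g\,\dd\mu$, and denote the Lebesgue measure of a set $\B$ by $|\B|$. The notation $a\lesssim b$ means $a\le Cb$ with a \emph{universal} constant $C$. The relative Fisher information is $I(P|\Pi)=4\int\|\nabla\sqrt{\dd P/\dd\Pi}\|^2\dd\Pi$.

For nonnegative integrable functions, the Hellinger distance is defined by $\hel^2(\mu,\nu)=\int(\sqrt\mu-\sqrt\nu)^2$. The function $\hel^2$ is jointly convex, and
\[
\hel^2(\mu,\nu)\le\|\mu-\nu\|_1,\qquad \|\mu-\nu\|_1^2\le2(\|\mu\|_1+\|\nu\|_1)\,\hel^2(\mu,\nu).
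\]
For $0\le g\le G$, the triangle inequality in $L^2$ gives
\begin{equation}\label{eq:hel}
\big(\sqrt{\mu(g)}-\sqrt{\nu(g)}\big)^2\le\int g\,(\sqrt\mu-\sqrt\nu)^2\le G\,\hel^2(\mu,\nu),
\end{equation}
and hence $\mu(g)\le2\nu(g)+2G\hel^2(\mu,\nu)$. If $\mu,\nu,g$ are random, the same inequalities hold with each integral replaced by its expectation.

\section{The Minimization Problem}\label{sec:min}

Set $K(x,y)=\varphi(x)+\lambda\kk(x,y)$ and $m(y)=\int K(x,y)\,\dd x$. If $\mu$ is a probability measure, then $\T\mu=\int K(\cdot,y)\mu(\dd y)$. The following assumptions are in force throughout.

\begin{assumption}\label{as:K}
$K$ is twice continuously differentiable on $\R^{2d}$, and there is $M\ge1$ such that $K\le M$ and $\|\nabla^2K\|\le M$.
\end{assumption}

\begin{assumption}\label{as:pi}
We have $\lambda\int\kk(x,y)\,\dd x\le1$ for all $y$, and \eqref{eq:fe} has a solution $\pi$ which is a probability density.
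\end{assumption}

\begin{assumption}\label{as:U}
$\nabla U$ is $\mathtt L$-Lipschitz, and there are $\mathtt a,\mathtt b>0$ such that $\langle\nabla U(x)-\nabla U(y),x-y\rangle\ge\mathtt a\|x-y\|^2-\mathtt b$ for all $x,y$.
\end{assumption}

Assumptions~\ref{as:K} and~\ref{as:U} are implied by Assumptions 1 and 3 of \cite{CJ}. The inequality in Assumption~\ref{as:pi} holds when $m\equiv1$, a normalization used in the proof of \cite[Proposition 1]{CJ}. We will often use the consequences
\[
\pi\le M,\qquad 0\le m\le2,\qquad \pi(m)=1.
\]
Moreover, $\T$ does not increase Hellinger distances. To see this, apply the first inequality of \eqref{eq:hel} with $g=\lambda\kk(x,\cdot)$, integrate in $x$, and note that adding $\varphi$ to both arguments can only decrease $\hel$.

If $m$ is not constant, vanishing regularization need not lead to $\pi$. Indeed, for bounded $g$ with $\pi(g)=0$ and $\mu_s=(1+sg)\pi$, a Taylor expansion gives $\KL{\mu_s}{\T\mu_s}=-s\,\pi(mg)+O(s^2)$. The reference measure can compensate for this term, which explains the presence of $m$ in the next definition.

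For $\alpha,\eta\in(0,1]$ let
\[
\theta=\frac1{1+\alpha},\quad A=1+\frac M\eta,\quad V=\theta\alpha U-m-\inf(\theta\alpha U-m),\quad Z=\int e^{-V},\quad \B=\{V\le1\}.
\]
Let $C_P$ be the Poincar\'e constant of $e^{-V}/Z$, that is, the best constant in $\min_{a}\int(f-a)^2e^{-V}\le C_P\int\|\nabla f\|^2e^{-V}$. Our bounds involve two quantities:
\begin{equation}\label{eq:beta}
\beta=\eta Z+\alpha\log A+\int_\B V\,\dd\pi+A\,\pi(\B^c),\qquad
\varepsilon_\tau=\sup_{y\in\B}\|\T^\tau\delta_y-\pi\|_1,
\end{equation}
where $\tau\ge1$ is an integer that we are free to choose.

The first quantity is the bias due to regularization. It always satisfies
\begin{equation}\label{eq:betalow}
1/A+\alpha+\eta|\B|\lesssim\beta.
\end{equation}
Indeed $A\ge2$ and $|\B|\le eZ$. Also, either $\pi(\B)<1/2$ and $\beta\ge1$, or $|\B|\ge1/(2M)$ and $1/A\le2\eta|\B|$.

The second quantity measures the conditioning of \eqref{eq:fe}. With $\lambda_*=\sup_y\lambda\int\kk(x,y)\,\dd x\le1$,
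\begin{equation}\label{eq:neumann}
\|\T^\tau\delta_y-\pi\|_1\le2\lambda_*^\tau\qquad\text{for all }y.
\end{equation}
In particular, $\varepsilon_\tau$ decays geometrically whenever $m\equiv1$ and $\varphi\not\equiv0$.

\begin{prop}\label{prop:bias}
\begin{enumerate}[label=(\alph*)]
\item $C_P\le\dfrac4{\alpha\mathtt a}\exp\Big(2+\dfrac{\alpha\mathtt L\mathtt b d}{2\mathtt a}\Big)$.
\item Suppose that $m\equiv1$ and that $\pi$ has a finite moment of order $s\ge2$. There is $C$, depending only on $U,\pi,s,d$, such that $\B\subset\{\|x\|\le C\alpha^{-1/2}\}$ and $\beta\le C(\eta\alpha^{-d/2}+\alpha\log A+A\alpha^{s/2})$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:bias}.
\end{proof}

\section{The Wasserstein Gradient Flow and its McKean--Vlasov SDE}\label{sec:flow}

The gradient flow of \eqref{eq:F}, derived in \cite{CJ}, is the law $\pi_t$ of the solution of
\begin{equation}\label{eq:mkv}
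\dd X_t=b(X_t,\pi_t)\,\dd t+\sqrt{2(1+\alpha)}\,\dd W_t,\qquad X_0\sim\pi_{\rm init},
\end{equation}
where $W$ is a Brownian motion and
\[
b(x,\mu)=\nabla\log(\T\mu+\eta)(x)+\int\frac{\nabla_2K(z,x)}{\T\mu(z)+\eta}\,\mu(\dd z)-\alpha\nabla U(x).
\]
We assume that $\pi_{\rm init}$ has a finite second moment. A nonnegative function with Hessian bounded by $M$ satisfies $\|\nabla K\|^2\le2MK$, so $K$ and $\nabla K$ are bounded and Lipschitz. Thus $b$ is Lipschitz in $x$ and, for the $1$-Wasserstein distance, in $\mu$ \cite[Appendix D.1]{CJ}, and \eqref{eq:mkv} is well posed.

\begin{prop}\label{prop:flow}
Let $E_0=\KL{\pi_{\rm init}}{e^{-V}/Z}+\log A+2$. For all $t>0$ and $\tau\ge1$,
\[
\frac1t\int_0^t\hel^2(\pi_s,\pi)\,\dd s\lesssim\tau^2\Big(\beta+\sqrt{A^3C_PE_0/t}\Big)+\varepsilon_\tau .
\]
\end{prop}
\begin{proof}
See Appendix~\ref{app:flow}.
\end{proof}

By \eqref{eq:betalow}, the bias dominates the square root once $t\ge A^5C_PE_0$. In time average, the flow thus reaches the level of the bias in time polynomial in $1/\alpha$ and $1/\eta$.

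\section{Particle System}\label{sec:ips}

For $x=(x_1,\dots,x_N)$ with empirical measure $\mu_x$, set
\[
S_i=\sum_{j=1}^N\big(K(x_i,x_j)+\eta\big),\qquad \Ham(x)=\sum_{i=1}^N\big(\alpha U(x_i)-\log S_i\big).
\]
Differentiation gives $b(x_i,\mu_x)=-\nabla_i\Ham(x)$. The particle system of \cite{CJ} is therefore the Langevin diffusion
\begin{equation}\label{eq:ips}
\dd X^{1:N}_t=-\nabla\Ham(X^{1:N}_t)\,\dd t+\sqrt{2(1+\alpha)}\,\dd W^{1:N}_t,
\end{equation}
which is reversible with respect to the probability measure
\begin{equation}\label{eq:gibbs}
\Pi\propto e^{-\theta\Ham}\propto\prod_{i=1}^NS_i^\theta\,e^{-m(x_i)-V(x_i)}.
\end{equation}
As in \cite{DJT,CJ}, a configuration $X=(X_1,\dots,X_N)$ defines the estimator
\[
\hat\pi=\T\mu_X=\frac1N\sum_{j=1}^NK(\cdot,X_j).
\]
All our convergence results rest on the following inequality.

\begin{prop}\label{prop:static}
There is a universal constant $C_0\ge6$ with the following property. Let $N\ge C_0\tau^2A$, and let $X$ have an exchangeable law $P$ with first marginal $P^1$ and $I(P|\Pi)<\infty$. Then
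\[
\E\,\hel^2(\hat\pi,\pi)+\hel^2(P^1,\pi)\lesssim\tau^2\bigg(\beta+\sqrt{\frac{A^3C_P\,I(P|\Pi)}N}\bigg)+\varepsilon_\tau .
\]
\end{prop}
\begin{proof}
See Appendix~\ref{app:static}.
\end{proof}

Taking $P=\Pi$ bounds the error of the stationary particle system by a multiple of $\tau^2\beta+\varepsilon_\tau$.

A formal computation shows the mechanism. Ignore the regularization and let $N=\infty$. A stationary law $\mu$ then satisfies $r=ce^u$ for a constant $c$, where $r=\mu/\T\mu$ and $u=\int K(z,\cdot)r(z)\,\dd z-m$. Since $\T\pi=\pi$, we have $\pi(1+u)=\pi(r)$, so the inequality $e^u\ge1+u$ forces $c\le1$. On the other hand,
\[
0\le\mu(e^{-u}-1+u)=(c-1)\|\T\mu\|_1 .
\]
Hence $c=1$, $u=0$ and $\mu=\T\mu$. To make this quantitative we only need the lower bound $u\ge-2$. The upper bound on $u$, which is of order $1/\eta$, is never exponentiated.

\subsection{Euler--Maruyama Discretization}

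FE2kind-WGF \cite[Algorithm 1]{CJ} draws $X^{1:N}_0\sim\pi_{\rm init}^{\otimes N}$ and iterates
\begin{equation}\label{eq:euler}
X^{1:N}_{n+1}=X^{1:N}_n-\gamma\nabla\Ham(X^{1:N}_n)+\sqrt{2\gamma(1+\alpha)}\,G_{n+1},
\end{equation}
with independent standard Gaussian vectors $G_n$. It returns the estimator $\hat\pi^N_n$ associated with $X_n^{1:N}$.

To state the running time with one parameter, let $\Lambda\ge\max(N,d,C_P)$ be such that
\begin{equation}\label{eq:Lambda}
\alpha\mathtt L\le\Lambda,\quad\alpha\|\nabla U(0)\|\le\Lambda,\quad\int\|x\|^2\dd\pi_{\rm init}\le\Lambda,\quad
\alpha\langle\nabla U(x),x\rangle\ge\frac{\|x\|^2}\Lambda-\Lambda\ \ \text{for all }x.
\end{equation}
For fixed $U$ and $\pi_{\rm init}$, Proposition~\ref{prop:bias}(a) allows $\Lambda=\max(N,C/\alpha)$, with $C$ independent of $\alpha,\eta,N$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:K}--\ref{as:U}, let $\alpha,\eta\in(0,1]$, $\tau\ge1$, $N\ge C_0\tau^2A$ and $0<\gamma\le\Lambda^{-27}$. Then
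\[
\sup_{n\,:\,n\gamma\ge2\Lambda^{21}}\E\,\hel^2(\hat\pi^N_n,\pi)\lesssim\tau^2\beta+\varepsilon_\tau .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Since $\|\hat\pi-\pi\|_1^2\le6\hel^2(\hat\pi,\pi)$ and $\|\hat\pi-\pi\|_2^2\le4M\hel^2(\hat\pi,\pi)$, the theorem also controls the $L^1$ error and the integrated square error reported in \cite{CJ}.

\subsection{Choice of the Parameters}

\paragraph{An adapted reference measure.} The term $\eta Z$ in \eqref{eq:beta} favours strong confinement, while the last two terms require $V$ to be small wherever $\pi$ has mass. We therefore take $V$ to vanish on a large ball and to grow quadratically outside it.

\begin{corollary}\label{cor:mc}
Let Assumptions~\ref{as:K} and~\ref{as:pi} hold, and let $m$ be twice continuously differentiable with bounded Hessian. Suppose that, for some $C_1\ge1$ and all $j\ge1$, $y\in\R^d$,
\[
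\int e^{\|x\|/C_1}\dd\pi<\infty,\qquad\|\T^j\delta_y-\pi\|_1\le e^{C_1(1+\|y\|^2)-j/C_1}.
\]
Fix $\pi_{\rm init}$, let $R=2C_1\log N$, and choose
\[
\alpha=\frac1N,\qquad\eta=\frac{(\log N)^5}N,\qquad\gamma=N^{-27},\qquad U(x)=\frac{m(x)+(\|x\|-R)_+^2}{\theta\alpha}.
\]
Then there is $C$, independent of $N$, such that for all sufficiently large $N$
\[
\sup_{n\ge2N^{48}}\E\,\|\hat\pi^N_n-\pi\|_1^2\le C\,\frac{(\log N)^{d+9}}N .
\]
\end{corollary}

\paragraph{A fixed reference measure.} When mass is conserved, any admissible $\pi_0$ gives a polynomial rate, although our exponent then depends on $d$.

\begin{corollary}\label{cor:fixed}
Let Assumptions~\ref{as:K}--\ref{as:U} hold with $m\equiv1$, and fix $U$ and $\pi_{\rm init}$. Suppose that $\pi$ has a finite moment of order $d+4$, and that $\|\T^j\delta_y-\pi\|_1\le C_1(1+\|y\|)^{C_1}e^{-j/C_1}$ for some $C_1\ge1$ and all $j\ge1$, $y\in\R^d$. Choose $\alpha=N^{-2/(d+2)}$, $\eta=(\log N)^3/N$ and $\gamma=N^{-27}$. Then there is $C$, independent of $N$, such that for all sufficiently large $N$
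\[
\sup_{n\ge2N^{48}}\E\,\|\hat\pi^N_n-\pi\|_1^2\le C(\log N)^5N^{-2/(d+2)} .
\]
\end{corollary}
\begin{proof}[Proof of Corollaries~\ref{cor:mc} and~\ref{cor:fixed}]
See Appendix~\ref{app:cor}.
\end{proof}

By \eqref{eq:neumann}, the conditions on $\T^j\delta_y$ are automatic when $\lambda_*<1$. For invariant densities they are forms of geometric ergodicity. One iteration costs $O(N^2)$ evaluations of $K$ and $\nabla K$, and $N$ evaluations of $\nabla U$. In both corollaries, accuracy $\epsilon$ is thus reached at a cost polynomial in $1/\epsilon$. In Corollary~\ref{cor:mc} the degree does not depend on $d$.

\section{Examples}\label{sec:ex}

\paragraph{Gaussian kernels.} Let $\kk(\cdot,y)$ be the $\mathcal N(ay,1-a^2)$ density, with $0<a<1$. Let $\lambda\in(0,1]$ and $\varphi=(1-\lambda)\mathcal N(0,1)$; compare \cite[Section 5.1]{CJ}. Then Assumption~\ref{as:K} holds, $m\equiv1$, $\pi=\mathcal N(0,1)$ and $\|\T^j\delta_y-\pi\|_1\le C(1+|y|)a^j$. Both corollaries apply, including when $\lambda=1$.

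\paragraph{State space models.} Let $\varphi=0$, $\lambda=1$, and let $\kk(\cdot,y)$ be Gaussian. Suppose that its mean and variance are bounded $\mathrm C^2$ functions of $y$ with bounded first and second derivatives, and that the variance is bounded away from zero, as in \cite[Section 5.3]{CJ}. The kernel satisfies Doeblin's condition, so $\T^j\delta_y$ converges geometrically, uniformly in $y$, to a density with sub-Gaussian tails. Again both corollaries apply.

\section{Discussion}

We have shown that FE2kind-WGF approximates the solution of \eqref{eq:fe} at polynomial cost, with an error bound that does not deteriorate as the algorithm continues to run. The analysis suggests taking $\eta$ slightly larger than $1/N$. It also shows that, when mass is not conserved, the method is consistent if $m/(\theta\alpha)$ is included in $U$. This choice requires access to $\nabla m$.

Several questions remain. The restrictions on $\gamma$ and $n$ come from crude moment and entropy bounds, and the experiments of \cite{CJ} suggest that far fewer iterations suffice. We give no rate of convergence to the regularized minimizer below the level of the bias. The case $\eta=0$ is not covered, and neither are eigenvalue problems that violate Assumption~\ref{as:pi}, such as general Karhunen--Lo\`eve expansions.

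\appendix

\section{Proof of Proposition~\ref{prop:bias}}\label{app:bias}

(a) Let $G$ be a standard Gaussian vector, $t^2=\mathtt b/(2\mathtt a)$ and $\tilde U(x)=\E\,U(x+tG)$. Then $|\tilde U-U|\le\mathtt Lt^2d/2$. For a unit vector $e$, let $G'=G-2\langle G,e\rangle e$, which has the same law as $G$. Gaussian integration by parts gives
\[
\partial_e^2\tilde U(x)=\frac{\E[\langle G,e\rangle\,\partial_eU(x+tG)]}t
=\frac{\E\langle\nabla U(x+tG)-\nabla U(x+tG'),\,tG-tG'\rangle}{4t^2}\ge\mathtt a-\frac{\mathtt b}{4t^2}=\frac{\mathtt a}2 .
\]
Thus $V$ is the sum of an $(\alpha\mathtt a/4)$-strongly convex function and a function of oscillation at most $2+\alpha\mathtt Lt^2d$. A $\varrho$-strongly convex potential has Poincar\'e constant at most $1/\varrho$, and a bounded perturbation multiplies the constant by at most the exponential of its oscillation \cite[Chapter 4]{BGL}. This proves (a).

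(b) Here $V=\theta\alpha(U-\min U)$. The decomposition above and the Lipschitz continuity of $\nabla U$ give $\|x\|^2/C-C\le U-\min U\le C(1+\|x\|^2)$. This yields the inclusion for $\B$, and the bounds $Z\le C\alpha^{-d/2}$, $\pi(V)\le C\alpha$ and $\pi(\B^c)\le\pi(V^{s/2})\le C\alpha^{s/2}$. \qed

\section{Proof of Proposition~\ref{prop:static}}\label{app:static}

Set
\[
\kappa=A/N,\qquad\sigma=\sqrt{A^3C_PI(P|\Pi)/N},\qquad\delta=1/C_0 .
\]
By hypothesis $\tau^2\kappa\le\delta$. The left-hand side of the claim is at most $5$, so we may assume $\beta\le\delta$ and $\sigma\le1$. We take $\delta\le e^{-5}/8$ and decrease it further at the end. In this appendix $C$ denotes universal constants. Neither these nor the constants implicit in $\lesssim$ depend on $\delta$. By \eqref{eq:betalow}, $1/N\lesssim\beta$.

\subsection{The Conditional Law of One Particle}

Write $K_\eta=K+\eta\in[\eta,A\eta]$, and define the following functions of the configuration:
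\[
\kappa_i=\frac{A\eta}{S_i}\le\kappa,\qquad r_{ij}=\frac{K_\eta(x_i,x_j)}{S_i}\le\kappa_i,\qquad
\xi_j=-\sum_{i\ne j}\log(1-r_{ij}),\qquad u_j=\theta\xi_j-m(x_j)\ge-2 .
\]
A bar denotes an average over particles; for example, $\bar m=N^{-1}\sum_jm(x_j)$. Since $\sum_jr_{ij}=1$ and $r\le-\log(1-r)\le r+r^2$ on $[0,1/2]$,
\begin{equation}\label{eq:xibar}
|\bar\xi-1|\le\bar\kappa .
\end{equation}

We single out the first particle. Write $y=x_1$ and $x'=(x_2,\dots,x_N)$, and let $p$ be the conditional density of $X_1$ given $X'$. Integrals and Hellinger distances are taken in $y$, with $x'$ fixed. For $i\ge2$, the sum $S_i'=S_i-K_\eta(x_i,y)$ depends only on $x'$, and $S_i/2\le S_i'\le S_i$. With $q_i=K_\eta(x_i,y)/S_i'\le A/(N-1)$, we have
\begin{equation}\label{eq:xi1}
\xi_1=\sum_{i\ge2}\log\frac{S_i}{S_i'}=\sum_{i\ge2}\log(1+q_i)\le A .
\end{equation}
By \eqref{eq:gibbs}, the conditional density of $y$ under $\Pi$ is proportional to $e^{u_1}w$, where
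\[
w=\eta\Big(\frac{S_1}{N\eta}\Big)^\theta e^{-V}=\frac{S_1}N\,e^{-V-v},\qquad v=(1-\theta)\log\frac{S_1}{N\eta}\in[0,\alpha\log A].
\]
Note that $\eta e^{-V}\le w\le A\eta e^{-V}$.

Let $F=pe^{-u_1}/w$, and let $\sqrt c$ be the mean of $\sqrt F$ under $w/\int w$, so that $c$ is a function of $x'$. The Poincar\'e inequality and $u_1\ge-2$ give
\[
\int e^{-u_1}p-c\int w=\hel^2(e^{-u_1}p,cw)=\min_a\int(\sqrt F-a)^2w\le e^2AC_P\int\|\nabla\sqrt F\|^2e^{u_1}w .
\]
As a function of $y$, $F$ is proportional to $\dd P/\dd\Pi$. By exchangeability, the expectation of the last integral is $I(P|\Pi)/(4N)$. Therefore
\begin{equation}\label{eq:local}
\E\,e^{-u_1}-\E\Big[c\int w\Big]=\E\,\hel^2(e^{-u_1}p,cw)\le2\sigma^2/A^2\le\sigma .
\end{equation}
Also $c\int w\le e^2$, so $c\le e^2/(\eta Z)$ and all expectations below are finite.

Finally, define
\[
\nu=\frac1N\sum_{j\ge2}K(\cdot,x_j),\qquad\nu^+=\nu+2\eta e^{-V},\qquad\omega=\int\nu^+,\qquad\Omega=\bar m+2\eta Z .
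\]
Here $\omega$ depends only on $x'$, $\Omega$ is symmetric in all the particles, and $\Omega-2/N\le\omega\le\Omega\le3$. Since $K(y,y)/N\le\eta$, we have $\nu\le S_1/N\le\nu+2\eta$. Hence
\begin{equation}\label{eq:nuw}
\nu^+-w\ge(1-e^{-V})\nu\ge0,\qquad\kappa_1\nu\le\kappa\eta .
\end{equation}

\subsection{Reduction to a Single Quantity}

Let $\psi(u)=e^{-u}-1+u$, which is convex and nonnegative, and set
\[
\Psi=\E\,\psi(u_1),\qquad\ell=\E\Big[c\int(\nu^+-w)\Big],\qquad\Delta=\Psi+\ell+\E\kappa_1+\beta+\sigma .
\]
Let $D=\hel(p,c\nu^+)$. By \eqref{eq:hel} with $g=1$,
\begin{equation}\label{eq:comega}
|\sqrt{c\omega}-1|\le D,\qquad\text{so}\qquad c\omega\le2+2D^2 .
\end{equation}

\begin{lemma}\label{lem:reduce}
We have $\E(1-\bar m)^2+\E D^2+\E\,\hel^2(p,\nu)+\E\,\nu(\B^c)\lesssim\Delta$ and $\E\kappa_1\lesssim\kappa\Delta$.
\end{lemma}
\begin{proof}
By \eqref{eq:xibar}, $\bar u\in[-2,2]$ and $|\bar u-(1-\bar m)|\le\alpha+\bar\kappa$. On $[-2,2]$ we have $u^2\lesssim\psi(u)$, while Jensen's inequality and exchangeability give $\E\psi(\bar u)\le\Psi$. Thus $\E(1-\bar m)^2\lesssim\Delta$, and consequently $\E(1-\omega)^2\lesssim\Delta$.

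Next, $(1-e^{-u/2})^2\lesssim\psi(u)$ for $u\ge-2$, so $\E\,\hel^2(p,e^{-u_1}p)\lesssim\Psi$. Also $\E\,\hel^2(cw,c\nu^+)\le\ell$. Together with \eqref{eq:local}, these give $\E D^2\lesssim\Delta$.

By \eqref{eq:comega},
\[
\hel(c\nu,\nu)\le\hel(c\nu^+,\nu^+)=|\sqrt{c\omega}-\sqrt\omega|\le D+|1-\omega| .
\]
As $\hel^2(\nu^+,\nu)\le2\eta Z$, it follows that $\E\,\hel^2(p,\nu)\lesssim\Delta$.

By \eqref{eq:nuw}, $(1-e^{-1})\E[c\nu(\B^c)]\le\ell$. Since $\nu(\B^c)\le2c\nu(\B^c)+2\hel^2(c\nu,\nu)$, we obtain $\E\,\nu(\B^c)\lesssim\Delta$.

Finally, \eqref{eq:hel}, \eqref{eq:nuw} and \eqref{eq:betalow} give
\[
\E\kappa_1=\E\int\kappa_1p\le2\,\E\int\kappa_1\nu+2\kappa\,\E\,\hel^2(p,\nu)\le2\kappa\big(\eta|\B|+\E\,\nu(\B^c)+\E\,\hel^2(p,\nu)\big)\lesssim\kappa\Delta .\qedhere
\]
\end{proof}

\subsection{Testing Against the Solution}

The next lemma is the finite-$N$ form of the inequality $c\le1$ of Section~\ref{sec:ips}. Let $\rho=\int_\B\kappa_1\pi$, which is a function of $x'$ bounded by $\kappa$.

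\begin{lemma}\label{lem:upper}
$\E[c\omega]\le\E\Omega+C\big(\beta+\sigma+\E\rho+\delta\Delta\big)$.
\end{lemma}
\begin{proof}
Let $a_i=(\pi(x_i)+\eta)/S_i\le\kappa_i$. For $i\ge2$, equation \eqref{eq:fe} gives
\begin{equation}\label{eq:usefe}
a_i':=\int q_i\,\pi=\frac{\pi(x_i)+\eta}{S_i'}\in[a_i,2a_i].
\end{equation}
Fix the constants $H_0=e^{-5}/2$ and $J=4/H_0$, so that $J\kappa\le1$. Define
\[
H=\max\Big(H_0,\sum_{i\ge1}a_i\Big),\quad H'=\max\Big(H_0,\sum_{i\ge2}a_i'\Big),\quad
Y=\frac1H\sum_{i\ge1}\kappa_ia_i,\quad Y'=\frac1{H'}\sum_{i\ge2}\frac{A\eta}{S_i'}\,a_i' .
\]
The functions $H,Y$ are symmetric, and $H',Y'$ depend only on $x'$. We have $H'\ge H-a_1\ge H(1-\kappa_1/H_0)$, and $\kappa_1/H_0\le1/4$. Hence
\begin{equation}\label{eq:HY}
H'\ge He^{-J\kappa_1/2}\ge H/2,\qquad Y'\le8Y\le8\kappa .
\end{equation}
We estimate from both sides the expectation of
\[
g=Na_1e^{-J\kappa_1}\,\omega/H' .
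\]

\emph{Upper bound.} By \eqref{eq:HY},
\[
g\le Na_1e^{-J\kappa_1/2}\,\Omega/H\le Na_1(1-J\kappa_1/4)\,\Omega/H .
\]
Exchangeability, $\sum_ia_i\le H$ and $J\ge64$ give $\E g\le\E\Omega-16\,\E[\Omega Y]$. In particular $\E g\le3$. Distinguishing the cases $\bar m\ge1/2$ and $\bar m<1/2$ shows that $Y\le2\Omega Y+4\kappa(1-\bar m)^2$. By \eqref{eq:HY} and Lemma~\ref{lem:reduce},
\begin{equation}\label{eq:gup}
\E g+\E Y'\le\E\Omega+C\kappa\Delta .
\end{equation}

\emph{Lower bound.} Define the following functions of $y$:
\[
z=u_1-V-v-J\kappa_1,\qquad\zeta=\mathbf 1_\B\min(e^z,1+A),\qquad\tilde g=\frac{\omega\,\pi\,\zeta}{H'\,w}.
\]
On $\B$ we have $-5\le z\le A$ and $w\ge\eta/e$. Therefore
\[
\zeta\ge\mathbf 1_\B\max(1+z,e^{-5}),\qquad0\le\tilde g\lesssim A^2 .
\]
From $\zeta\le e^z$ and $w=(S_1/N)e^{-V-v}$ we get $\tilde ge^{-u_1}\le g$. Let $\Gamma=\pi(\zeta)/H'$, so that $\int\tilde g\,cw=c\omega\Gamma$. Applying \eqref{eq:hel} to $\tilde g$ and using \eqref{eq:local} gives $\sqrt{\E[c\omega\Gamma]}\le\sqrt{\E g}+C\sigma$. Hence
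\begin{equation}\label{eq:glow}
\E[c\omega\Gamma]\le\E g+C\sigma .
\end{equation}

We claim that
\begin{equation}\label{eq:Gamma}
\Gamma\ge1-Y'/2-C(\beta+\rho).
\end{equation}
If $H'=H_0$, then $\Gamma\ge e^{-5}\pi(\B)/H_0\ge1$, because $\pi(\B^c)\le\beta\le1/2$. Otherwise $H'=\sum_{i\ge2}a_i'$. Using \eqref{eq:xi1}, \eqref{eq:usefe}, $\log(1+q)\ge q-q^2/2$ and $q_i\le A\eta/S_i'$, we find
\[
\int_\B\xi_1\pi\ge\int\xi_1\pi-A\pi(\B^c)\ge H'(1-Y'/2)-A\pi(\B^c).
\]
Moreover $\int_\B(1-m)\pi\ge-\pi(\B^c)$, since $m\ge0$ and $\pi(m)=1$. Thus
\[
\pi(\zeta)\ge\int_\B(1-m+\theta\xi_1-V-v-J\kappa_1)\,\pi\ge\theta H'(1-Y'/2)-2\beta-J\rho .
\]
Dividing by $H'\ge H_0$ and using $1-\theta\le\alpha\lesssim\beta$ proves \eqref{eq:Gamma}.

\emph{Conclusion.} By \eqref{eq:Gamma} and \eqref{eq:comega},
\begin{align*}
\E[c\omega]&\le\E[c\omega\Gamma]+\E\big[(2+2D^2)\big(Y'/2+C(\beta+\rho)\big)\big]\\
&\le\E[c\omega\Gamma]+\E Y'+C(\beta+\E\rho)+C\delta\,\E D^2,
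\end{align*}
because $Y'+\beta+\rho\lesssim\delta$. The result follows from \eqref{eq:glow}, \eqref{eq:gup} and Lemma~\ref{lem:reduce}.
\end{proof}

\begin{lemma}\label{lem:Delta}
If $\delta$ is small enough, then $\Delta\lesssim\beta+\sigma+\kappa\,\E\,\hel^2(\nu,\pi)$.
\end{lemma}
\begin{proof}
By exchangeability and \eqref{eq:xibar}, $\E u_1\le1+\E\kappa_1-\E\bar m$. Hence, by \eqref{eq:local},
\[
\Psi+\ell=\Big(\E\,e^{-u_1}-\E\Big[c\int w\Big]\Big)+\E[c\omega]-1+\E u_1\le\sigma+\E[c\omega]-\E\bar m+\E\kappa_1 .
\]
Since $\Omega-\bar m\le2\beta$, Lemmas~\ref{lem:reduce} and~\ref{lem:upper} give $\Delta\lesssim\beta+\sigma+\E\rho+\delta\Delta$. For small $\delta$ the last term can be absorbed into the left-hand side.

It remains to bound $\rho$. Where $\pi\le4\nu$, \eqref{eq:nuw} gives $\kappa_1\pi\le4\kappa\eta$. Elsewhere $\pi\le4(\sqrt\pi-\sqrt\nu)^2$. So $\rho\le4\kappa\eta|\B|+4\kappa\,\hel^2(\nu,\pi)$, and \eqref{eq:betalow} completes the proof.
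\end{proof}

\subsection{From the Conditional Law to the Solution}

We now condition on half of the particles, in the spirit of finite de Finetti theorems \cite{DF}.

\begin{lemma}\label{lem:pin}
$\E\,\hel^2(\nu,\pi)+\E\,\hel^2(\hat\pi,\pi)+\E\,\hel^2(p,\pi)\lesssim\tau^2\Delta+\varepsilon_\tau$.
\end{lemma}
\begin{proof}
Split $\{1,\dots,N\}$ into sets $\sI$ and $\sJ$, each of size at least $N/3$, with $1\in\sJ$. Let $\nu_\sI$ and $\nu_\sJ$ be the averages of $K(\cdot,X_j)$ over these sets. By exchangeability, the law of $(\nu_\sI,\hat\pi)$ is unchanged if $\sI$ is replaced by an independent, uniformly random set of the same size. Given $X$, the resulting average at a point $y$ has mean $\hat\pi(y)$ and variance at most
\[
\frac3N\cdot\frac1N\sum_jK(y,X_j)^2\le\frac{3M}N\,\hat\pi(y).
\]
Use $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$ on $\B$ and $(\sqrt a-\sqrt b)^2\le a+b$ on $\B^c$. This gives
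\[
\E\,\hel^2(\nu_\sI,\hat\pi)\le3M|\B|/N+2\,\E\,\hat\pi(\B^c)\lesssim\Delta,
\]
by Lemma~\ref{lem:reduce}, $M/N\le\eta$ and $\|\hat\pi-\nu\|_1\le2/N$. The same holds for $\nu_\sJ$. Thus the mean squared Hellinger distance between any two of $p,\nu,\hat\pi,\nu_\sI,\nu_\sJ$ is at most $C\Delta$.

Let $X_\sI=(X_i)_{i\in\sI}$ and $\mu=\E[p\,|\,X_\sI]$. By exchangeability, $\mu$ is the conditional density of $X_j$ given $X_\sI$ for every $j\in\sJ$. Hence $\E[\nu_\sJ\,|\,X_\sI]=\T\mu$. Since $\nu_\sI$ is a function of $X_\sI$, the conditional Jensen inequality yields
\[
\E\,\hel^2(\mu,\nu_\sI)+\E\,\hel^2(\T\mu,\nu_\sI)\lesssim\Delta .
\]
In particular $\E\,\hel^2(\mu,\T\mu)\lesssim\Delta$. Also $\E\,\mu(\B^c)=\E\,p(\B^c)\lesssim\Delta$, by \eqref{eq:hel} and Lemma~\ref{lem:reduce}.

As $\T$ does not increase $\hel$, we have $\hel(\mu,\T^\tau\mu)\le\tau\,\hel(\mu,\T\mu)$. As $\T^\tau$ is affine, \eqref{eq:neumann} gives
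\[
\hel^2(\T^\tau\mu,\pi)\le\int\|\T^\tau\delta_y-\pi\|_1\,\mu(\dd y)\le\varepsilon_\tau+2\mu(\B^c).
\]
Therefore $\E\,\hel^2(\mu,\pi)\lesssim\tau^2\Delta+\varepsilon_\tau$, and the triangle inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:static}]
Let $\mathcal E$ be the left-hand side in Lemma~\ref{lem:pin}. Lemmas~\ref{lem:Delta} and~\ref{lem:pin} give
\[
\mathcal E\lesssim\tau^2(\beta+\sigma)+\varepsilon_\tau+\tau^2\kappa\,\mathcal E .
\]
Since $\tau^2\kappa\le\delta$, the last term is absorbed when $\delta$ is a small enough universal constant. Finally $P^1=\E p$, so $\hel^2(P^1,\pi)\le\E\,\hel^2(p,\pi)$ by convexity.
\end{proof}

\section{Gradient Flow and Time Discretization}

\subsection{Auxiliary Results}

We first bound the derivatives of the interaction $\Ham_0=-\sum_i\log S_i$. From $\|\nabla K\|\le\sqrt2M$ and $S_i\ge N\eta$ we get $\|\nabla_i\Ham_0\|\le3A$. For a direction $e=(e_1,\dots,e_N)$, the bound $\|\nabla K\|^2\le2MK$ and the Cauchy--Schwarz inequality give
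\[
|\partial_e^2S_i|\le M(N\|e_i\|^2+\|e\|^2),\qquad(\partial_eS_i)^2\le2MS_i(N\|e_i\|^2+\|e\|^2).
\]
Dividing by $S_i$ and $S_i^2$ respectively and summing over $i$, we obtain
\begin{equation}\label{eq:smooth}
\|\nabla_i\Ham_0\|\le3A,\qquad\|\nabla^2\Ham_0\|\le6A .
\end{equation}

In particular $\nabla\Ham$ is Lipschitz, and two standard facts apply to the laws $P_t$ of \eqref{eq:ips}. First, the semigroup $e^{t\mathcal L}$ of \eqref{eq:ips} consists of self-adjoint contractions of $L^2(\Pi)$ \cite{BGL}. Second \cite[Chapter 11]{AGS}, if $P_0$ has a finite second moment and $\KL{P_0}\Pi<\infty$, then
\begin{equation}\label{eq:diss}
\int_0^\infty I(P_t|\Pi)\,\dd t\le\KL{P_0}\Pi .
\end{equation}

The next lemma lets us pass from time averages to fixed times. Its proof adapts Stein's interpolation argument for the analyticity of symmetric semigroups \cite{Stein}.

\begin{lemma}\label{lem:slow}
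Let $Q=1+\KL{P_0}\Pi<\infty$. For measurable $g$ with $0\le g\le1$ and all $s,t>0$,
\[
|P_{t+s}(g)-P_t(g)|\lesssim\sqrt{Qs/t}.
\]
\end{lemma}
\begin{proof}
Let $L=\sqrt{Qt/s}$. If $L<2$, then $Qs/t>1/4$ and the claim is trivial. Otherwise let $f=\dd P_0/\dd\Pi$ and $f_L=f\mathbf 1_{\{f\le e^L\}}$. Then
\[
\Pi(f-f_L)\le\Pi(f\log_+f)/L\le Q/L .
\]
By the spectral theorem, $\Phi(z)=\langle e^{z\mathcal L}f_L,g\rangle_{L^2(\Pi)}$ is holomorphic on $\{\operatorname{Re}z>0\}$, continuous on its closure, and bounded by $\|f_L\|_{L^2(\Pi)}\le e^{L/2}$. On the positive real axis, $|\Phi|\le1$. The three lines theorem in the variable $\log z$, applied in each quadrant, gives $|\Phi(z)|\le e^{L|\arg z|/\pi}$. In this formula and the next, $\pi$ is the usual constant. On the circle $|z-r|=r/L$ we have $|\arg z|\le\pi/(2L)$, so Cauchy's estimate gives $|\Phi'(r)|\le2L/r$ for $r>0$. Hence
\[
|P_{t+s}(g)-P_t(g)|\le2Ls/t+Q/L=3\sqrt{Qs/t}.\qedhere
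\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:flow}}\label{app:flow}

Assume $E_0<\infty$ and start \eqref{eq:ips} from $P_0=\pi_{\rm init}^{\otimes N}$. By \eqref{eq:gibbs}, the log-density of $\Pi$ relative to $(e^{-V}/Z)^{\otimes N}$ has oscillation at most $N(\log A+2)$. Thus $\KL{P_0}\Pi\le NE_0$. For large $N$, Proposition~\ref{prop:static}, the Cauchy--Schwarz inequality and \eqref{eq:diss} give the claimed bound with the first marginal $P_s^1$ in place of $\pi_s$.

For a Lipschitz drift and independent, identically distributed initial conditions with finite second moment, propagation of chaos gives $P_s^1\to\pi_s$ weakly as $N\to\infty$, for each $s$ \cite[Chapter 1]{Carmona}. We conclude by the weak lower semicontinuity of $\hel^2(\cdot,\pi)$ and Fatou's lemma. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $n_0=\lceil2\Lambda^{21}/\gamma\rceil\le n$ and $t_0=n_0\gamma\in[2\Lambda^{21},3\Lambda^{21}]$. Start the diffusion \eqref{eq:ips} from the iterate $X^{1:N}_{n-n_0}$ of \eqref{eq:euler}, and let $P_t$ be its law at time $t$. These laws are exchangeable. Since $6A\le N\le\Lambda$, \eqref{eq:smooth} shows that $\nabla\Ham$ is $2\Lambda$-Lipschitz.

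\paragraph{Moments.} By \eqref{eq:Lambda} and \eqref{eq:smooth},
\[
\|\nabla_i\Ham\|\le2\Lambda+\Lambda\|x_i\|,\qquad\langle\nabla_i\Ham,x_i\rangle\ge\frac{\|x_i\|^2}{2\Lambda}-2\Lambda^3 .
\]
One step of \eqref{eq:euler} therefore satisfies, with a universal $C$,
\[
\E\|X^i_{j+1}\|^2\le(1-\gamma/\Lambda+2\gamma^2\Lambda^2)\,\E\|X^i_j\|^2+C\gamma\Lambda^3 .
\]
As $\gamma\le1/(4\Lambda^3)$, this gives $\sup_j\E\|X_j^i\|^2\lesssim\Lambda^4$. It\^o's formula gives the same bound for the diffusion at all times. For both processes, it follows that $\E\|\nabla\Ham\|^2\lesssim\Lambda^7$.

\paragraph{Entropy at time one.} Conditionally on the starting point, compare the diffusion on $[0,1]$ with the process without drift. The latter has a Gaussian density bounded by $1$ at time one. Girsanov's theorem and the convexity of $P\mapsto\int P\log P$ give
\[
\int P_1\log P_1\le\frac14\int_0^1P_t(\|\nabla\Ham\|^2)\,\dd t\lesssim\Lambda^7 .
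\]
The Lipschitz and moment bounds give $P_1(\Ham)-\Ham(0)\lesssim\Lambda^6$.

By \eqref{eq:Lambda}, the radial derivative of $\alpha U$ at $x$ is at least $\|x\|/\Lambda-3\Lambda$; use the last condition when $\|x\|\ge1$ and the first two otherwise. Hence $\alpha U(x)-\alpha U(0)\ge\|x\|^2/(4\Lambda)-9\Lambda^3$. The oscillation of $\Ham_0$ is at most $N\log A$, so $\log\int e^{-\theta(\Ham-\Ham(0))}\lesssim\Lambda^4$. Combining these three estimates,
\[
1+\KL{P_1}\Pi\lesssim\Lambda^7 .
\]

\paragraph{Error of the diffusion.} Let $\phi(t)$ be the expectation under $P_t$ of $\hel^2(\hat\pi,\pi)$, a function with values in $[0,3]$. Apply \eqref{eq:diss} and Lemma~\ref{lem:slow} with $P_1$ as initial law. Together with Proposition~\ref{prop:static} and the bound $A^3C_P/N\le\Lambda^3$, they give, for every $s>0$,
\[
\phi(t_0)\lesssim\frac1s\int_{t_0}^{t_0+s}\phi(t)\,\dd t+\sqrt{\frac{\Lambda^7s}{t_0-1}}
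\lesssim\tau^2\beta+\varepsilon_\tau+\tau^2\sqrt{\frac{\Lambda^{10}}s}+\sqrt{\frac s{\Lambda^{14}}} .
\]
Take $s=\Lambda^{12}$. Since $1/\Lambda\le1/A\lesssim\beta$, we obtain $\phi(t_0)\lesssim\tau^2\beta+\varepsilon_\tau$.

\paragraph{Discretization.} Let $\tilde X_t$, $0\le t\le t_0$, be the usual continuous interpolation of the last $n_0$ steps of \eqref{eq:euler}, in which the drift is frozen on each step. As in \cite{Dalalyan}, Girsanov's theorem gives
\begin{align*}
\KL{\operatorname{Law}(X_n^{1:N})}{P_{t_0}}
&\le\frac14\int_0^{t_0}\E\big\|\nabla\Ham(\tilde X_t)-\nabla\Ham(\tilde X_{\gamma\lfloor t/\gamma\rfloor})\big\|^2\dd t\\
&\lesssim t_0\Lambda^2(\gamma^2\Lambda^7+\gamma Nd)\lesssim\Lambda^{25}\gamma\le\Lambda^{-2}.
\end{align*}
By Pinsker's inequality, $|\E\,\hel^2(\hat\pi_n^N,\pi)-\phi(t_0)|\lesssim1/\Lambda\lesssim\beta$. None of the bounds depends on $n$, which proves the theorem. \qed

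\subsection{Proof of Corollaries~\ref{cor:mc} and~\ref{cor:fixed}}\label{app:cor}

Here constants may depend on everything except $N$ and $n$, and $N$ is large.

\paragraph{Corollary~\ref{cor:mc}.} We have $V=(\|x\|-R)_+^2$, so $\B$ is the ball of radius $R+1$ and $Z=O(R^d)$. The function $m$ is bounded and has a bounded Hessian, so its gradient is bounded. Thus $\theta\alpha\nabla U$ is $O(1)$-Lipschitz, is $O(1)$ at the origin, and differs from $2x$ by $O(R)$. In particular Assumption~\ref{as:U} holds, and $\alpha\langle\nabla U(x),x\rangle\ge\|x\|^2-O(R^2)$.

The Poincar\'e constant of a log-concave probability measure is at most a universal multiple of its second moment \cite{Bobkov}, so $C_P=O(R^2)$. Hence $\Lambda=N$ is admissible.

Markov's inequality gives $\pi(\|x\|>R)=O(N^{-2})$, and so $\beta=O((\log N)^{d+5}/N)$. The choice $\tau=\lceil C_1^2(1+(R+1)^2)+C_1\log N\rceil=O((\log N)^2)$ gives $\varepsilon_\tau\le1/N$ and $\tau^2A=O(N/\log N)$. Theorem~\ref{thm:main} now gives the result.

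\paragraph{Corollary~\ref{cor:fixed}.} Since $1/\alpha\le N^{2/3}$, Proposition~\ref{prop:bias}(a) and Assumption~\ref{as:U} show that $\Lambda=N$ is admissible. Apply Proposition~\ref{prop:bias}(b) with $s=d+4$. We have $\eta\alpha^{-d/2}=\alpha(\log N)^3$ and $A\alpha^{(d+4)/2}\le N\alpha^{(d+4)/2}=\alpha$, so $\beta=O(\alpha(\log N)^3)$. The set $\B$ lies in a ball of radius $O(\alpha^{-1/2})$, so some $\tau=O(\log N)$ gives $\varepsilon_\tau\le1/N$. Again $\tau^2A=O(N/\log N)$, and Theorem~\ref{thm:main} applies. \qed

\end{document}
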